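# Residual spectrum: Elementary proofs of the orthogonal decomposition and the null distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual spectrum of Goto, Zhang, Kedem and Chen measures what a covariate adds to a time series regression after the preceding covariates have been accounted for. Its theory rests on an orthogonal decomposition of the regression and on the asymptotic normality of an $L_2$-type test statistic. We derive both results from the cofactor expansion of a determinant. The decomposition becomes the expansion of a vector in an orthogonal basis, and the statistic becomes, up to a negligible error, a quadratic form in independent variables. The proofs are self-contained. They use no general limit theorem for spectral estimators, and they require four moments instead of all moments.

## 1. Introduction

Dependence between signals from two brain regions is often summarized by coherence, which responds only to linear association. Nonlinear association can be examined by adding lagged products of one signal to the covariates. Goto et al. (2023), hereafter GZKC, quantified the gain from each new covariate by its *residual spectrum*. Their Theorem 3.1 gives the orthogonal decomposition that defines this spectrum, and their Theorem 4.1 gives the null distribution of a test for its existence. Either can be regarded as their main theorem, so we prove both.

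GZKC obtain the decomposition from several pages of determinant identities and a recursion for the regression filters. The underlying idea, successive orthogonalization of the inputs at each frequency, is classical in engineering (Dodds and Robson, 1975; Bendat, 1976), and Smallwood (1996) expressed it as a Cholesky factorization. Our proof uses the same idea, for which we claim no novelty. Taking cofactors as the orthogonal basis gives existence, uniqueness and the explicit formulas at once.

As for the test, GZKC use results of Brillinger (1981) and Robinson (1991) to reduce the problem to a general theorem of Eichler (2008) on nonlinear functionals of spectral estimators. That theorem carries the main difficulty and assumes summable cumulants of every order. For the related problem of testing the independence of two linear processes, Hong (1996) and Shao (2009) proved asymptotic normality after prewhitening. The leading term in our proof is a weighted sum of squared cross-covariances of the kind studied by Hong.

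Our main simplification is to remove the need for this general theory. The function being tested is a determinant. Under the null hypothesis, a column operation replaces the response by the disturbance. Given the covariates, what remains is a quadratic form in i.i.d. variables, whose matrix is controlled by the $O(1/n)$ bound on the variance of a sample covariance. The normal limit of such forms is classical (Rotar', 1973; de Jong, 1987), and we include its short proof. Thus the only limit theorem we invoke is Lyapunov's central limit theorem, and no cumulant of order above four appears.

Section 2 writes the residual spectrum in terms of cofactors. Sections 3 and 4 state the two theorems, numbered as in GZKC. Appendix A contains the proofs.

## 2. Residual spectrum

For jointly stationary real processes $U$ and $V$, put
$$
\gamma_{UV}(h):=\operatorname{Cov}(U(t+h),V(t)),\qquad f_{UV}(\lambda):=\frac1{2\pi}\sum_h\gamma_{UV}(h)e^{-\mathrm ih\lambda}.
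$$
Let $\boldsymbol f=(f_{ab})_{a,b=0}^K$ be the spectral density matrix of $(X_0,\ldots,X_K)$. Set $\boldsymbol f_j:=(f_{ab})_{a,b=1}^j$, $\Delta_j:=\det\boldsymbol f_j$ and $\Delta_0:=1$. We often omit $\lambda$.

For any complex matrix $Z=(z_{ab})_{a,b=0}^K$, let $c_{jd}(Z)$ be the cofactor of the entry $(d,j)$ of $Z_j:=(z_{ab})_{a,b=1}^j$, with $c_{11}:=1$. Let $\Phi_j(Z)$ be the determinant of $Z_j$ with its last column replaced by $(z_{10},\ldots,z_{j0})^\top$. Expansion along the last column gives
$$
\sum_{d=1}^jc_{jd}(Z)z_{dm}=
\begin{cases}
\Phi_j(Z),&m=0,\\
0,&1\le m<j,\\
\det Z_j,&m=j.
\end{cases}\tag{1}
$$
When $\boldsymbol f_K$ is non-singular, the *residual spectrum of order $j$* is
$$
f_{G_jG_j}:=\frac{|\Phi_j(\boldsymbol f)|^2}{\Delta_{j-1}\Delta_j}.\tag{2}
$$

To match the notation of GZKC, let $\boldsymbol f^\ddagger_{d,j}$ be $\boldsymbol f_{j-1}$ with column $d$ replaced by $(f_{1j},\ldots,f_{j-1,j})^\top$. In the minor defining $c_{jd}(\boldsymbol f)$, $d<j$, move the last row to position $d$. This takes $j-1-d$ transpositions and produces the conjugate transpose of $\boldsymbol f^\ddagger_{d,j}$. Hence
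$$
c_{jj}(\boldsymbol f)=\Delta_{j-1},\qquad c_{jd}(\boldsymbol f)=-\overline{\det\boldsymbol f^\ddagger_{d,j}},\qquad
\Phi_j(\boldsymbol f)=\Delta_{j-1}f_{j0}-\sum_{d<j}\overline{\det\boldsymbol f^\ddagger_{d,j}}\,f_{d0}.\tag{3}
$$

## 3. Orthogonal decomposition

For a real summable sequence $a$, write $(a*U)(t):=\sum_ka(k)U(t-k)$. Its transfer function is denoted by the corresponding capital letter, $A=A(e^{-\mathrm i\lambda}):=\sum_ka(k)e^{-\mathrm ik\lambda}$. We call $a$ *regular* if $\sum_k(1+k^2)|a(k)|<\infty$. Sums and convolutions of regular sequences are regular. The model is
$$
X_0(t)=\zeta+\sum_{j=1}^K(b_j*X_j)(t)+\epsilon(t).
$$

**Assumption 3.1.** The process $(X_1,\ldots,X_K)$ is centered and fourth-order stationary. Its auto- and cross-covariance sequences are regular, and its fourth-order cumulants are absolutely summable over their three lags. The filters $b_j$ are regular. The $\epsilon(t)$ are i.i.d. and independent of the covariates, with mean zero, variance $\tau^2$ and finite fourth moment.

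The model conditions and Assumption 3.1 of GZKC imply this assumption.

By an *orthogonal decomposition* we mean processes $G_j=\sum_{d=1}^ja_{jd}*X_d$, $j=1,\ldots,K$, with real summable filters $a_{jd}$, such that
$$
X_0=\zeta+\sum_{j=1}^KG_j+\epsilon\quad\text{and}\quad \mathrm EG_i(t)G_j(t')=0\quad\text{for all }i\ne j\text{ and }t,t'.
$$

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\boldsymbol f_K(\lambda)$ be non-singular for every $\lambda$.*

*(i) The transfer functions*
$$
A_{jj}(e^{\mathrm i\lambda})=\frac{\Phi_j(\boldsymbol f(\lambda))}{\Delta_j(\lambda)},\qquad
A_{jd}(e^{\mathrm i\lambda})=-\frac{\det\boldsymbol f^\ddagger_{d,j}(\lambda)}{\Delta_{j-1}(\lambda)}A_{jj}(e^{\mathrm i\lambda})\quad(d<j)\tag{4}
$$
*define an orthogonal decomposition, in which $G_j$ has spectral density (2).*

*(ii) Any orthogonal decomposition in which $A_{11},\ldots,A_{K-1,K-1}$ have no zeros is given by (4).*

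*Consequently, a decomposition as in (ii) exists, and is unique, exactly when $\Phi_j(\boldsymbol f(\lambda))\ne0$ for all $\lambda$ and $1\le j\le K-1$.*

**Remark 3.1.** GZKC print the last condition only for $2\le j\le K-1$. When $K\geq2$, their conclusion $A_{11}\ne0$ also requires the case $j=1$, that is, $f_{10}\neq0$. This fails, for example, if $X_0=X_2+\epsilon$ and $X_1,X_2,\epsilon$ are independent white noises. With this necessary correction, their theorem is contained in the one above.

## 4. Test for the existence of residual spectral density

The null hypothesis is $H_0$: $f_{G_KG_K}=0$ almost everywhere. Fix an integer $u\ge0$ and put $N:=n-u$. Let $\bar U$ be the mean of $U(1),\ldots,U(N)$, and let $I_h:=\{t:1\le t\le N,\ 1\le t+h\le N\}$. Define
$$
\hat\gamma_{UV}(h):=\frac1{N-|h|}\sum_{t\in I_h}(U(t+h)-\bar U)(V(t)-\bar V),\qquad
\hat f_{UV}(\lambda):=\frac1{2\pi}\sum_{|h|<N}\omega\Big(\frac h{M_n}\Big)\hat\gamma_{UV}(h)e^{-\mathrm ih\lambda},
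$$
where $\omega(x):=\int W(t)e^{\mathrm ixt}\,\mathrm dt$. Write $\hat f_{ab}:=\hat f_{X_aX_b}$, $\hat{\boldsymbol f}:=(\hat f_{ab})$ and $\eta_\ell:=\int\omega^\ell(x)\,\mathrm dx$.

**Assumption 4.1.**

(A1) $n/M_n^{9/2}\to0$ and $n/M_n^3\to\infty$.

(A2) $W$ is bounded, nonnegative, even and Lipschitz continuous, with $\int W(t)\,\mathrm dt=1$, $\int t^2W(t)\,\mathrm dt<\infty$ and $t^2W(t)\to0$ as $t\to\infty$.

This is Assumption 4.1 of GZKC without their conditions on $\omega$, which turn out to be automatic.

Let $D(Z):=(\partial\Phi_K(Z)/\partial z_{ab})_{a,b=0}^K$, and set
$$
P(Z):=\operatorname{tr}\big(D(Z)^\top Z\,\overline{D(Z)}\,Z\big),\qquad R(Z):=\operatorname{tr}\big(D(Z)^\top ZD(Z)^\top Z\big).
$$
Here $\Phi_K$ is differentiated as the polynomial of Section 2, which is the holomorphic extension of (3) from Hermitian matrices. This agrees with the explicit constants in Remark 4.1 of GZKC. Their test statistic is
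$$
T_n:=\frac n{\sqrt{M_n}}\int_{-\pi}^\pi|\Phi_K(\hat{\boldsymbol f})|^2\,\mathrm d\lambda-\hat\mu_{n,K},\qquad
\hat\mu_{n,K}:=\sqrt{M_n}\,\eta_2\int_{-\pi}^\pi P(\hat{\boldsymbol f})\,\mathrm d\lambda.
$$

**Theorem 4.1.** *Let Assumptions 3.1 and 4.1 hold, and let $\boldsymbol f_K(\lambda)$ be non-singular for every $\lambda$. Under $H_0$, $T_n$ converges in distribution to $\mathcal N(0,\sigma_K^2)$, where*
$$
\sigma_K^2:=4\pi\eta_4\int_{-\pi}^\pi\big(|P(\boldsymbol f)|^2+|R(\boldsymbol f)|^2\big)\,\mathrm d\lambda
=\frac{\eta_4\tau^4}{\pi}\int_{-\pi}^\pi(\Delta_{K-1}\Delta_K)^2\,\mathrm d\lambda.
$$

**Remark 4.1.** GZKC also assume that $\Phi_2(\boldsymbol f),\ldots,\Phi_{K-1}(\boldsymbol f)$ have no zeros, which we do not need. We do use that the disturbance is i.i.d. and independent of the covariates, as it is in their theorem. Our proof does not cover the extension to merely orthogonal disturbances that they mention in their numerical study.

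## Appendix A: Proofs

### A.1. Proof of Theorem 3.1

At each frequency, equip the row vectors in $\mathbb C^K$ with the inner product $\langle x,y\rangle:=x\boldsymbol f_Ky^*$. Two filtered versions of $(X_1,\ldots,X_K)$ with transfer vectors $x$ and $y$ have the continuous cross-spectrum $\langle x,y\rangle$. They are therefore orthogonal exactly when $\langle x,y\rangle\equiv0$, and equal exactly when $x\equiv y$.

Let $V_j$ be the span of the first $j$ coordinate vectors. Put $B:=(B_1,\ldots,B_K)$ and $A_j:=(A_{j1},\ldots,A_{jj},0,\ldots,0)$. An orthogonal decomposition amounts to writing $B=\sum_jA_j$, at every frequency, with mutually orthogonal $A_j\in V_j$.

Put $c_j:=(c_{j1}(\boldsymbol f),\ldots,c_{jj}(\boldsymbol f),0,\ldots,0)\in V_j$. The model gives $f_{d0}=\sum_{m=1}^Kf_{dm}\overline{B_m}$ for $d\geq1$, so (1) yields
$$
c_j\perp V_{j-1},\qquad\langle c_j,c_j\rangle=\Delta_{j-1}\Delta_j>0,\qquad\langle c_j,B\rangle=\Phi_j(\boldsymbol f).\tag{5}
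$$
Thus $c_1,\ldots,c_K$ is an orthogonal basis, and the components of $B$ in this basis are
$$
A_j=\frac{\overline{\Phi_j(\boldsymbol f)}}{\Delta_{j-1}\Delta_j}\,c_j.\tag{6}
$$
The entries of (6) are periodic $C^2$ functions of $\lambda$ that are conjugated when $\lambda$ changes sign. Their Fourier coefficients are therefore real and $O(k^{-2})$, hence summable. By (3), the conjugate of (6) is (4), and $\langle A_j,A_j\rangle$ is (2). This proves (i).

In (ii), the vectors $A_1,\ldots,A_{j-1}$ form a triangular system with nonzero diagonal, so they span $V_{j-1}$. Hence $A_j\in V_j$ is orthogonal to $V_{j-1}$ and is a multiple of $c_j$. Since $\sum_jA_j=B$, it equals (6). ∎

### A.2. Lemmas for Theorem 4.1

We take $u=0$ until the end of Section A.3. We also take $\zeta=0$, since $\hat{\boldsymbol f}$ does not depend on $\zeta$. Write $M:=M_n$, and let $n$ be so large that $1\le M^3\le n\le M^{9/2}$. Constants $C$ do not depend on $n$ or on the lags. For $|h|<n$, put
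$$
w_h:=\omega(h/M),\qquad r_h:=|w_h|\Big(\frac{1+|h|}{n-|h|}\Big)^{1/2},
$$
and put $w_h=r_h=0$ otherwise.

The first lemma concerns only the lag window. It is routine when $\omega$ has compact support, and most of its proof serves to cover every window allowed by (A2).

**Lemma A.1.**

*(a) $|w_h|\le1$ and $|1-w_h|\le Ch^2/M^2$.*

*(b) $\sum_h(w_h-w_{h-1})^2\to0$.*

*(c) $\sum_hw_h^\ell=M\eta_\ell+o(\sqrt M)$ for $\ell=2,4$.*

*(d) $\sum_h|w_h|=O(M)$ and $\sum_h(r_h+r_h^2)=o(\sqrt M)$.*

*Proof.* Part (a) follows from $\omega(x)=\int W(t)\cos(xt)\,\mathrm dt$ and $M\le n$.

For the rest we adapt Bernstein's argument on absolutely convergent Fourier series (see Katznelson, 2004, Chapter I). For $0<\delta\le1$, let $g(t):=W(t+\delta)-W(t)$. By (A2), $|g(t)|\le C\min(\delta,t^{-2})$. Splitting at $|t|=2\delta^{-1/3}$ and using $\int t^2W<\infty$ gives $\int|g|\le C\delta^{2/3}$. The Fourier transform of $g$ is $\omega(x)(e^{-\mathrm ix\delta}-1)$, so the choice $\delta=1/|x|$ for $|x|\geq1$ gives
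$$
|\omega(x)|\le C|x|^{-2/3}.\tag{7}
$$
The periodization $g^\circ(t):=\sum_jg(t+2\pi Mj)$ is bounded by $C(\delta+\delta^{1/2}/M)$, by comparison of the sum with an integral. Parseval's identity gives
$$
\sum_hw_h^2|e^{-\mathrm ih\delta/M}-1|^2\le2\pi M\sup|g^\circ|\int|g|\le C(M\delta^{1/2}+1)\delta^{7/6}.
$$
Taking $\delta=M/H$ with $H\ge M$, we obtain
$$
\sum_{|h|\le H}(h/H)^2w_h^2\le C\{M(M/H)^{1/2}+1\}(M/H)^{7/6}.\tag{8}
$$

Since $W$ and $tW$ are square integrable, so are $\omega$ and $\omega'$. The sum in (b) is at most $M^{-1}\int(\omega')^2+2w_{n-1}^2$, which tends to zero by (7). Moreover $(\omega^\ell)'$ is integrable, so $\sum_{h\in\mathbb Z}\omega^\ell(h/M)=M\eta_\ell+O(1)$. By (7), the terms with $|h|\ge n$ contribute $O(M^{4/3}n^{-1/3})=O(M^{1/3})$. This proves (c).

For $H=2^mM$, (8) and the Cauchy–Schwarz inequality give $\sum_{H/2<|h|\le H}|w_h|\le CM2^{-m/12}$. Summing over $m\ge1$ gives $\sum_h|w_h|=O(M)$. Finally, $r_0=n^{-1/2}$, while (7) and (8) with $H=n$ give, respectively,
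$$
\sum_{h\ne0}r_h^2\le CM^{4/3}\sum_{h=1}^{n-1}\frac{h^{-1/3}}{n-h}\le CM^{1/3}\log n=o(\sqrt M),
$$
$$
\Big(\sum_{h\ne0}r_h\Big)^2\le C\Big(\sum_hh^2w_h^2\Big)\sum_{h=1}^{n-1}\frac1{h(n-h)}\le CM(M/n)^{1/6}\log n=o(M).\qquad∎
$$

The second lemma says that the estimator obeys the same filtering rules as the spectrum, up to an error that $T_n$ does not detect. Approximations of this kind are standard (see Brillinger, 1981). We need the following notion of error.

Call a nonnegative sequence $(\rho_h)_{h\in\mathbb Z}$, depending on $n$, *small* if
$$
\sum_h\rho_h^2+\sup_k\sum_h|w_{h+k}|\rho_h=o(\sqrt M).
$$
Smallness is preserved by sums, by the reflection $h\mapsto-h$, and by convolution with a fixed nonnegative summable sequence. For random functions $p$ and $q$, write $p\approx q$ if
$$
p-q=\frac1{2\pi}\sum_h\beta_he^{-\mathrm ih\lambda}\quad\text{with }\rho_h:=(n\mathrm E|\beta_h|^2)^{1/2}\text{ small}.
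$$
By Minkowski's inequality, $\approx$ is an equivalence relation that respects sums, complex conjugation and multiplication by a fixed transfer function.

Let $\mathcal U$ consist of the finite sums of regular filters applied to $X_1,\ldots,X_K,\epsilon$. By multilinearity, processes in $\mathcal U$ have regular cross-covariances and summable joint fourth-order cumulants. For $U,V\in\mathcal U$, the sequences
$$
r_h,\qquad|w_h-w_{h-1}|,\qquad\sqrt n\,|(1-w_h)\gamma_{UV}(h)|\tag{9}
$$
are small. The first is small by Lemma A.1(d), and the second by (b), (c) and the Cauchy–Schwarz inequality. The third has sum $O(\sqrt n/M^2)=o(M^{1/4})$ by (a) and (A1).

Next, the covariance of $U(t+h)V(t)$ and $U(h)V(0)$ equals
$$
\gamma_{UU}(t)\gamma_{VV}(t)+\gamma_{UV}(t+h)\gamma_{VU}(t-h)+\operatorname{cum}\{U(t+h),V(t),U(h),V(0)\}.
$$
Its absolute sum over $t$ is bounded uniformly in $h$. Hence, for real weights $\alpha_t$,
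$$
\operatorname{Var}\Big(\sum_t\alpha_tU(t+h)V(t)\Big)\le C\sum_t\alpha_t^2.\tag{10}
$$
Finally, define the idealized estimators
$$
\tilde\gamma_{UV}(h):=\frac1n\sum_{t=1}^nU(t+h)V(t),\qquad\tilde f_{UV}(\lambda):=\frac1{2\pi}\sum_hw_h\tilde\gamma_{UV}(h)e^{-\mathrm ih\lambda}.
$$

**Lemma A.2.** *For $U,V\in\mathcal U$ and a regular filter $a$,*

*(a) $\hat f_{UV}\approx\tilde f_{UV}$;*

*(b) $\hat f_{a*U,V}\approx A\hat f_{UV}$ and $\hat f_{U,a*V}\approx\overline A\hat f_{UV}$;*

*(c) $\sup_\lambda|\hat f_{UV}-f_{UV}|=o_p(M^{-1/2})$.*

*Proof.* (a) Put $m:=n-|h|$. Without the mean corrections, $\hat\gamma_{UV}(h)-\tilde\gamma_{UV}(h)$ is a sum as in (10), with $\sum_t\alpha_t=0$ and $\sum_t\alpha_t^2=|h|/(nm)$. The mean corrections add three terms, each the product of an average of $n$ values and an average of at least $m$ values. By cumulant summability, an average of $m$ consecutive values has fourth moment $O(m^{-2})$, so each of these terms has mean square $O(1/(nm))$. Therefore
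$$
n\,w_h^2\,\mathrm E|\hat\gamma_{UV}(h)-\tilde\gamma_{UV}(h)|^2\le Cr_h^2,\tag{11}
$$
which proves (a).

(b) Since $\tilde\gamma_{a*U,V}=a*\tilde\gamma_{UV}$, the coefficients of $\tilde f_{a*U,V}-A\tilde f_{UV}$ are
$$
\beta_h=\sum_ka(k)(w_h-w_{h-k})\tilde\gamma_{UV}(h-k).
$$
Their means are
$$
\mathrm E\beta_h=\sum_ka(k)(1-w_{h-k})\gamma_{UV}(h-k)-(1-w_h)\gamma_{a*U,V}(h).
$$
By (10) and telescoping,
$$
(n\operatorname{Var}\beta_h)^{1/2}\le C\sum_k|a(k)||w_h-w_{h-k}|\le C\sum_j\Big(\sum_{|k|\ge|j|}|a(k)|\Big)|w_{h-j}-w_{h-j-1}|.
$$
The bracket is summable in $j$ because $a$ is regular. So $\sqrt n|\mathrm E\beta_h|$ and $(n\operatorname{Var}\beta_h)^{1/2}$ are both small, by (9). Together with (a), this proves the first relation. The second follows from $\hat f_{UV}=\overline{\hat f_{VU}}$.

(c) By (10), (11) and Lemma A.1, the expectation of the supremum is at most
$$
C\sum_h\Big\{\frac{r_h+|w_h|}{\sqrt n}+|(1-w_h)\gamma_{UV}(h)|\Big\}=O\Big(\frac M{\sqrt n}+\frac1{M^2}\Big),
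$$
which is $o(M^{-1/2})$ by (A1). ∎

The last lemma is the classical limit theorem for quadratic forms (Rotar', 1973; de Jong, 1987), proved by Lindeberg's replacement method. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $\boldsymbol\epsilon:=(\epsilon(1),\ldots,\epsilon(n))^\top$.

**Lemma A.3.** *Let $Q=(q_{st})$ be random real symmetric $n\times n$ matrices, independent of $\boldsymbol\epsilon$. Suppose that $\|Q\|_{\rm op}\to0$, $\sum_tq_{tt}^2\to0$ and $\|Q\|_{\rm F}^2\to\kappa$ in probability, for a constant $\kappa$. Then $\boldsymbol\epsilon^\top Q\boldsymbol\epsilon-\tau^2\operatorname{tr}Q$ converges in distribution to $\mathcal N(0,2\tau^4\kappa)$.*

*Proof.* By passing to almost surely convergent subsequences and conditioning on $Q$, we may assume that $Q$ is nonrandom. If $\boldsymbol\epsilon$ is Gaussian, the centered form has the law of $\tau^2\sum_k\theta_k(\xi_k^2-1)$, where the $\theta_k$ are the eigenvalues of $Q$ and the $\xi_k$ are i.i.d. standard normal. Since $\sum_k|\theta_k|^3\le\|Q\|_{\rm op}\|Q\|_{\rm F}^2\to0$, Lyapunov's theorem gives the claim.

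In general, the centered diagonal part has variance $O(\sum_tq_{tt}^2)\to0$, so it suffices to compare the off-diagonal part with its Gaussian version. Replace the $\epsilon(t)$ by independent $\mathcal N(0,\tau^2)$ variables, one at a time. At step $t$ the form is $F_t+\epsilon(t)J_t$, where $(F_t,J_t)$ is independent of $\epsilon(t)$ and of its replacement. Here $J_t$ is a linear combination of independent centered variables with coefficients $2q_{st}$, $s\ne t$, so
$$
\mathrm E|J_t|^3\le(\mathrm EJ_t^4)^{3/4}\le C\Big(\sum_sq_{st}^2\Big)^{3/2}\le C\|Q\|_{\rm op}\sum_sq_{st}^2.
$$
The first two moments of $\epsilon(t)$ and its replacement agree. By Taylor's formula, step $t$ therefore changes the characteristic function at a fixed point by at most $C\mathrm E|J_t|^3$. The total change is at most $C\|Q\|_{\rm op}\|Q\|_{\rm F}^2\to0$. ∎

### A.3. Proof of Theorem 4.1

*Step 1: a column operation.* Since $f_{d0}=\sum_{m=1}^Kf_{dm}\overline{B_m}$, (1) gives $\Phi_K(\boldsymbol f)=\Delta_K\overline{B_K}$. So $H_0$ means that $b_K=0$, that is, $X_0=\sum_{j<K}b_j*X_j+\epsilon$. Again by (1), for every matrix $Z$,
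$$
\Phi_K(Z)=\sum_{d=1}^Kc_{Kd}(Z)\Big(z_{d0}-\sum_{j=1}^{K-1}z_{dj}\overline{B_j}\Big).\tag{12}
$$
Each $c_{Kd}(\boldsymbol f)$ is a real polynomial in the entries of $\boldsymbol f_K$, so it is the transfer function of a regular filter. Apply this filter to $X_d$, sum over $d$, and call the result $Y$. Then $Y\in\mathcal U$ is independent of $\epsilon$, and $f_{YY}=\Delta_{K-1}\Delta_K$ by (5).

The brackets in (12) vanish at $Z=\boldsymbol f$. Differentiating therefore gives $D(\boldsymbol f)=c\,\overline v^{\top}$, where
$$
c:=(0,c_{K1}(\boldsymbol f),\ldots,c_{KK}(\boldsymbol f))^\top,\qquad v:=(1,-B_1,\ldots,-B_{K-1},0)^\top
$$
are the transfer vectors that produce $Y$ and $\epsilon$ from $(X_0,\ldots,X_K)$. Consequently,
$$
P(\boldsymbol f)=(c^\top\boldsymbol f\,\overline c)(v^\top\boldsymbol f\,\overline v)=\frac{\tau^2}{2\pi}f_{YY},\qquad R(\boldsymbol f)=(c^\top\boldsymbol f\,\overline v)^2=f_{Y\epsilon}^2=0.
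$$
This proves that the two expressions for $\sigma_K^2$ agree. Since $P$ is a polynomial in $Z$ and $\overline Z$, Lemma A.2(c) and Parseval's identity give
$$
\hat\mu_{n,K}=\frac{\sqrt M\,\eta_2\tau^2}{2\pi}\gamma_{YY}(0)+o_p(1),\qquad\sigma_K^2=\frac{\eta_4\tau^4}{2\pi^2}\sum_m\gamma_{YY}(m)^2.\tag{13}
$$

*Step 2: reduction to one cross-spectrum.* Let $p_d$ be the $d$th bracket of (12) at $Z=\hat{\boldsymbol f}$, and put $p:=\sum_dc_{Kd}(\boldsymbol f)p_d$. The estimator $\hat f_{UV}$ is bilinear in $(U,V)$, so Lemma A.2(a) and (b) give
$$
p_d\approx\hat f_{X_d\epsilon}\approx\tilde f_{X_d\epsilon},\qquad p\approx\hat f_{Y\epsilon}\approx\tilde f_{Y\epsilon}.
$$
Let $\|\cdot\|$ be the norm of $L^2[-\pi,\pi]$. For $U\in\{X_1,\ldots,X_K,Y\}$, the coefficients of $\tilde f_{U\epsilon}$ have mean zero and, by (10), variance at most $Cw_h^2/n$. Thus $\mathrm E\|\tilde f_{U\epsilon}\|^2=O(M/n)$. If $q\approx\tilde f_{U\epsilon}$ with small sequence $\rho$, then Parseval's identity and the Cauchy–Schwarz inequality at each lag give
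$$
\mathrm E\big|\|q\|^2-\|\tilde f_{U\epsilon}\|^2\big|\le\frac Cn\sum_h(\rho_h^2+|w_h|\rho_h)=o(\sqrt M/n).\tag{14}
$$
In particular, $\|p_d\|$ and $\|p\|$ are $O_p(\sqrt{M/n})$. By (12) and Lemma A.2(c),
$$
\|\Phi_K(\hat{\boldsymbol f})-p\|\le\sum_d\sup_\lambda|c_{Kd}(\hat{\boldsymbol f})-c_{Kd}(\boldsymbol f)|\,\|p_d\|=o_p(n^{-1/2}).
$$
Hence $\|\Phi_K(\hat{\boldsymbol f})\|^2=\|p\|^2+o_p(\sqrt M/n)$, and (14) yields
$$
T_n=\frac n{\sqrt M}\|\tilde f_{Y\epsilon}\|^2-\hat\mu_{n,K}+o_p(1).\tag{15}
$$

*Step 3: the quadratic form.* Let $L$ be the matrix with entries $L_{ht}:=n^{-1/2}w_hY(t+h)$, for $|h|<n$ and $1\le t\le n$. By Parseval's identity,
$$
\frac n{\sqrt M}\|\tilde f_{Y\epsilon}\|^2=\boldsymbol\epsilon^\top Q\boldsymbol\epsilon,\qquad Q:=\frac{L^\top L}{2\pi\sqrt M},
$$
and $Q$ is independent of $\boldsymbol\epsilon$. Minkowski's inequality gives $\mathrm Eq_{tt}^2\le CM/n^2$, so $\sum_tq_{tt}^2\to0$ in probability.

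The matrix $L^\top L$ has the same trace and norms as $S:=LL^\top$, whose entries are weighted sample covariances:
$$
S_{hk}=\frac{w_hw_k}n\sum_{t=1}^nY(t+h)Y(t+k),\qquad\Gamma_{hk}:=\mathrm ES_{hk}=w_hw_k\gamma_{YY}(h-k).
$$
By (10), $\operatorname{Var}S_{hk}\le Cw_h^2w_k^2/n$. Thus $\|S-\Gamma\|_{\rm F}$ and $\operatorname{tr}(S-\Gamma)$ are $O_p(M/\sqrt n)=o_p(1)$. By Lemma A.1,
$$
\|\Gamma\|_{\rm op}\le\sum_m|\gamma_{YY}(m)|,\qquad\operatorname{tr}\Gamma=M\eta_2\gamma_{YY}(0)+o(\sqrt M),
$$
and
$$
\frac{\|\Gamma\|_{\rm F}^2}M=\sum_m\gamma_{YY}(m)^2\Big(\frac1M\sum_hw_h^2w_{h+m}^2\Big)\to\eta_4\sum_m\gamma_{YY}(m)^2.
$$
The last limit holds by dominated convergence: the bracket is uniformly bounded, and it tends to $\eta_4$ for each $m$ by Lemma A.1(a)–(c). Comparing with (13), we obtain
$$
\|Q\|_{\rm op}=o_p(1),\qquad\tau^2\operatorname{tr}Q=\hat\mu_{n,K}+o_p(1),\qquad\|Q\|_{\rm F}^2=\kappa+o_p(1),
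$$
where $\kappa:=\eta_4\sum_m\gamma_{YY}(m)^2/(4\pi^2)$ satisfies $2\tau^4\kappa=\sigma_K^2$. Lemma A.3 and (15) prove the theorem for $u=0$.

For fixed $u>0$, apply this result with sample size $n-u$. Changing the factor $n-u$ in front of the integral to $n$ alters the statistic by $O_p(\sqrt M/n)=o_p(1)$. ∎
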